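# Which Hidden Dynamics Can Be Fast-tracked? A Complexity Trichotomy for MOMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive management, the unknown model of an ecosystem is often represented as the hidden component of a mixed observability Markov decision process (MOMDP). Peron et al. (2017) showed that if this component never changes, a lower bound that is exact in the corners of the belief space can be computed in polynomial time. We determine how far their stationarity assumption can be relaxed.

Fix any finite rational Markov chain for the hidden component, including its initial distribution. Let the rest of the MOMDP, the discount factor and the accuracy be given in binary. If two consecutive hidden states are independent infinitely often, the optimal value can be computed exactly in polynomial time. If their mutual information is eventually bounded away from zero, approximating the value is EXPTIME-complete. In every other case it is PSPACE-complete. In particular, any fixed positive rate of switching between two models, other than 1/2 or 1, unconditionally rules out a polynomial-time initialization that is exact in the corners. For each fixed discount factor, we also prove a P versus PSPACE-complete dichotomy for every fixed finite family of action-dependent hidden dynamics.

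## Introduction

A manager who does not know how an ecosystem responds to intervention can list several candidate models and learn about them while acting. Chadès et al. (2012) cast this task as a MOMDP whose hidden component is the true model. When the true model is stationary, a manager who is certain of it stays certain. Peron et al. (2017) used this fact to build a lower bound $Init$ of the optimal value function. It takes polynomial time to compute and is exact in the corners of the belief space. Under two further assumptions it is also tangent there.

Under climate change the true model may itself drift (Nicol et al. 2013). Peron et al. observe that their method then fails, because the corners are no longer absorbing, and they call for better lower bounds in the general case. This raises the question of which hidden dynamics admit *any* fast method that is exact in the corners. One might hope that slow drift, rapid mixing or having only two models would suffice.

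We answer the question for every fixed finite rational hidden chain. The complexity is P, PSPACE-complete or EXPTIME-complete, according to the dependence between consecutive hidden states (Theorem 1). When all corners are in the tractable case, $Init$ extends (Propositions 1 and 2). None of the three properties above suffices for tractability. We also classify fixed families of dynamics that depend on actions and observed states, at a fixed discount factor (Theorem 2). Our lower bounds concern exact or high-accuracy computation, and the EXPTIME bound uses discount factors exponentially close to 1.

Earlier lower bounds let the reduction design the hidden process. This is so for the hardness and undecidability of POMDPs (Papadimitriou and Tsitsiklis 1987; Lusena, Goldsmith, and Mundhenk 2001; Madani, Hanks, and Condon 2003). In the PSPACE-hardness of stationary MOMDPs, the number of models grows with the input (Chadès et al. 2012). The closest result we know is that of Burago, de Rougemont, and Slissenko (1996). They prove NP-hardness when only a bounded number of states share each observation, but the transitions among those states are part of the input. Here the hidden dynamics are prescribed in advance, as the relations are in Schaefer's (1978) classification of satisfiability problems.

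MOMDPs with an autonomous hidden chain are also called hidden-mode MDPs (Choi, Yeung, and Zhang 2000). For stationary models with parity objectives, Bordais and Raskin (2026) give upper bounds for a gap problem of the same form as ours.

We first set up the problem, then give the tractability condition, the algorithm and the theorems. A case study applies them to simple models of environmental change. The Appendix contains the full proofs of both theorems.

## Mixed observability Markov decision process

A MOMDP (Ong et al. 2010) has finite sets $X$ of observed states, $Y$ of hidden states, $A$ of actions and $O$ of observations. Taking action $a$ in state $(x,y)$ earns $r(x,y,a)$. Then $x'$, $y'$ and $o'$ are drawn in turn from $T_x(x,y,a,\cdot)$, $T_y(x,y,a,x',\cdot)$ and $Z(a,x',y',\cdot)$. The decision maker sees $x'$ and $o'$.

For a belief $b$ on $Y$, let $V^*(x,b)$ be the largest expected sum of rewards, discounted by $\gamma\in(0,1)$. Deterministic history-dependent policies attain it. Beliefs are row vectors, $e_y$ is the corner concentrated on $y$, and $r_{\max}=\max|r|$.

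### MOMDPs with prescribed hidden dynamics

Fix $Y$, a rational belief $b_0$ and a finite nonempty family $\mathcal Q$ of rational stochastic matrices on $Y$. A *$\mathcal Q$-MOMDP* is a MOMDP in which the matrix $T_y(x,\cdot,a,x',\cdot)$ belongs to $\mathcal Q$ for every $(x,a,x')$. Stationarity is the case $\mathcal Q=\{Id\}$.

**Problem VALUE$(\mathcal Q,b_0)$.** The input is a $\mathcal Q$-MOMDP, a state $x_0$ and numbers $\ell<u$. All numbers, including $\gamma$, are rational and written in binary. Given that $V^*(x_0,b_0)\le\ell$ or $V^*(x_0,b_0)\ge u$, decide which holds.

Algorithms need only be correct on inputs satisfying this promise. Hardness is under polynomial-time many-one reductions. Constants and degrees of polynomials may depend on $\mathcal Q$ and $b_0$.

## Proposed approach

### Property of regenerating dynamics

For a nonempty $S\subseteq Y$ and $Q\in\mathcal Q$, let
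$$SQ=\{y' : Q(y,y')>0\text{ for some }y\in S\}.$$
The *support graph* has the nonempty subsets of $Y$ as vertices, with an arc $S\to SQ$ for each $Q\in\mathcal Q$. This arc is a *reset* if the rows of $Q$ indexed by $S$ are all equal.

We say that $(\mathcal Q,b)$ *regenerates* if every cycle reachable from the support of $b$ contains a reset. For example, $(\{Id\},e_y)$ regenerates, since every arc leaving a singleton is a reset.

### Algorithm

Suppose that $(\mathcal Q,e_y)$ regenerates for every $y$. The following algorithm reduces to that of Peron et al. when $\mathcal Q=\{Id\}$.

**Algorithm 1.** For each $y\in Y$:

1. Enumerate the pairs $(x,b)$ reachable from $X\times\{e_y\}$. Call them *nodes*.
2. Solve the MDP on these nodes, obtaining a deterministic controller $\pi_y$. If it meets an outcome $(x',o')$ that is impossible under its current belief, it restarts at $(x',e_y)$.
3. For all $x$ and $\tilde y$, let $\alpha_{x,y}(\tilde y)$ be the value of $\pi_y$ started at node $(x,e_y)$ when the initial hidden state is $\tilde y$.

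Return $Init(x,b)=\max_y\alpha_{x,y}\cdot b$.

### Theoretical results

**Proposition 1.** *If $b$ is rational and $(\mathcal Q,b)$ regenerates, then polynomially many beliefs are reachable from $b$, and $V^*(x,b)$ can be computed exactly in polynomial time.*

*Proof.* Along any history, the matrices applied trace a walk $S_0,S_1,\dots$ from the support of $b$, and the belief at time $t$ is supported in $S_t$. Any $m=2^{|Y|}$ consecutive arcs include a cycle, hence a reset. Just after a reset, the belief is proportional to $\nu(y')Z(a,x',y',o')$, where $\nu$ is a row of a matrix in $\mathcal Q$.

Every reachable belief is therefore determined by $b$ or such a row, together with at most $m$ tuples $(x,a,x',o')$. So the reachable belief MDP has polynomial size, including the lengths of its numbers. Linear programming solves it. □

**Proposition 2.** *Suppose that $(\mathcal Q,e_y)$ regenerates for every $y$. Then Algorithm 1 runs in polynomial time, and $Init\le V^*$ with equality in every corner.*

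*Suppose also that, for some $y$, each node $(x,b)$ of $\pi_y$ has a unique optimal action, and every outcome of that action that is possible from some hidden state is possible under $b$. Then $Init(x,\cdot)$ and $V^*(x,\cdot)$ have the same directional derivatives at $e_y$, for all $x$.*

*Proof.* Steps 1 and 2 are covered by Proposition 1. Step 3 solves a linear system indexed by nodes and hidden states. Each $\alpha_{x,y}$ is the value vector of a policy that is optimal at $(x,e_y)$, which gives the first claim.

The value vectors of deterministic policies started at $x$ form a compact set, being a continuous image of a product of finite sets. By Danskin's theorem, the derivative of $V^*(x,\cdot)$ at $e_y$ in direction $d$ is the maximum of $\alpha\cdot d$ over the vectors optimal at $e_y$.

A policy optimal at $e_y$ agrees with $\pi_y$ on all histories of positive probability, because optimal actions are unique. By the assumption on outcomes and induction, no other history can occur from any initial hidden state. Thus $\alpha_{x,y}$ is the only optimal vector. The claim follows from $\alpha_{x,y}\cdot b\le Init(x,b)\le V^*(x,b)$. □

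Our main results show that every case without regeneration is hard.

**Theorem 1.** *Fix a rational stochastic matrix $Q$ and a rational belief $b_0$. Let $(y_t)$ be the Markov chain they define, and let $I_t$ be the mutual information between $y_t$ and $y_{t+1}$.*

*(a) If $I_t=0$ for infinitely many $t$, then $V^*(x_0,b_0)$ can be computed exactly in polynomial time for all $\{Q\}$-MOMDPs.*

*(b) If $I_t>0$ for all large $t$ and $\liminf I_t=0$, then VALUE$(\{Q\},b_0)$ is PSPACE-complete.*

*(c) If $\liminf I_t>0$, then VALUE$(\{Q\},b_0)$ is EXPTIME-complete.*

**Theorem 2.** *Fix $\mathcal Q$, $b_0$ and a rational $\gamma\in(0,1)$. Restricted to discount factor $\gamma$, VALUE$(\mathcal Q,b_0)$ is in P if $(\mathcal Q,b_0)$ regenerates, and is PSPACE-complete otherwise.*

In both theorems, the hard instances have two actions, no observation other than $x$, and rewards that do not depend on $y$. Their value is either $0$ or at least $1$, and the optimal first action tells which.

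*Outline of the lower bounds.* (The full proof is in the Appendix.)

(a) A cycle without a reset carries a cycle of nonzero $2\times2$ minors.

(b) Stopping the process with suitable state-dependent probabilities then makes the belief periodic, conditionally on survival. Some perturbation of this belief is multiplied by a number $\lambda\ne0$ in each period.

(c) Actions can add to this perturbation, and rewards can read it. It acts as a decaying register.

(d) Rewards are affine in the register, but a telescoping identity lets them charge for its squared modulus. This tests whether the register is zero.

(e) The register stores the tape of a verifier. The policy must keep copying the tape, and random zero tests make incorrect copying unprofitable.

Since P $\ne$ EXPTIME, case (c) excludes, without any complexity assumption, a polynomial-time construction of α-vectors whose maximum is exact at $b_0$.

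## Case study: models of environmental change

Table 1 applies Theorem 1 to several hidden chains, with fixed $|Y|\ge2$ and fixed rational $\varepsilon\in(0,1)$.

**Table 1:** Complexity of the optimal value under prescribed hidden dynamics.

| Evolution of the true model | Initial belief | Behavior of $I_t$ | Complexity |
|---|---|---|---|
| Stationary, or any deterministic schedule | Corner | Zero | P |
| Redrawn independently at each step | Any | Zero | P |
| Advances along a list with probability $\varepsilon$, last model absorbing | Any corner but the last | Eventually positive, tends to zero | PSPACE-complete |
| Redrawn uniformly with probability $\varepsilon$ | Any | Positive limit | EXPTIME-complete |
| The last two of a sequence of independent fair bits | Any | Eventually one bit | EXPTIME-complete |
| Stationary | Not a corner | Entropy of $b_0$ | EXPTIME-complete |

The third and fourth rows separate irreversible from reversible change. In the fifth row, $y_t$ and $y_{t+2}$ are independent, so even exact mixing in two steps does not help. The last row shows that, in the setting of Peron et al., no other fixed rational belief can be added to the corners as a point of guaranteed exactness.

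## Discussion

Corner values in stationary MOMDPs are tractable because the hidden process regenerates. Unless P = PSPACE, regeneration is also necessary, for every fixed family of hidden dynamics. Proposition 2 therefore covers all the dynamics for which a polynomial-time initialization can always be exact in the corners.

The lower bounds require an accuracy that is exponentially small relative to $r_{\max}$. They do not preclude useful coarse bounds: for fixed $|Y|$, the grid method recalled in the Appendix achieves error $\delta$ in time polynomial in the input length, $r_{\max}/\delta$ and $1/(1-\gamma)$.

We leave one classification open. When $\mathcal Q$ has several matrices and $\gamma$ is part of the input, every non-regenerating case is PSPACE-hard and lies in EXPTIME. We do not determine which of these cases are EXPTIME-complete.

## Appendix: proofs of Theorems 1 and 2

We write $M[S,S']$ for the submatrix of $M$ with rows $S$ and columns $S'$.

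### The three cases of Theorem 1

Let $S_t$ be the support of $y_t$, and let $R_t$ be the set of recurrent states in $S_t$. Both sequences are eventually periodic. Let $d$ be a common multiple of their periods and those of the recurrent classes of $Q$.

For large $t$ and all $k$, we have $R_t=R_{t+dk}\supseteq R_tQ^{dk}$. Hence $R_t$ is a union of cyclic classes. The matrix $Q$ permutes the cyclic classes, and $R_tQ\subseteq R_{t+1}$. The number of classes in $R_t$ is thus nondecreasing and periodic, so it is constant and $R_{t+1}=R_tQ$. Consequently, both $(S_t)$ and $(R_t)$ eventually run around cycles of the support graph.

For large $t$, the law of $y_{t+dk}$ converges as $k\to\infty$ to a law with support $R_t$. The quantity $I_t$ is a continuous function of the law of $y_t$. This function vanishes exactly when the rows of $Q$ on the support of that law are equal. Therefore:

- case (a) holds when the cycle $(S_t)$ has a reset, that is, when $(\{Q\},b_0)$ regenerates;
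- case (b) holds when the cycle $(S_t)$ has no reset but the cycle $(R_t)$ has one;
- case (c) holds when the cycle $(R_t)$ has no reset.

### Upper bounds

Proposition 1 gives both polynomial-time claims.

*Fixed discount factor.* Truncation after polynomially many steps changes the value by less than $(u-\ell)/3$. A depth-first traversal of the history tree, with unnormalized beliefs, computes the truncated value in polynomial space.

*Exponential time.* We use a grid, as in Lovejoy (1991). The function $V^*(x,\cdot)$ is $r_{\max}/(1-\gamma)$-Lipschitz in the $\ell_1$ norm. Let $k$ be a multiple of the denominators of $b_0$, and round each posterior to a nearest belief with denominator $k$. This gives an MDP with at most $|X|(k+1)^{|Y|}$ states.

The function $V^*$ satisfies the Bellman equation of this MDP up to $r_{\max}|Y|/(k(1-\gamma))$. The two value functions therefore differ by at most $r_{\max}|Y|/(k(1-\gamma)^2)$, and an exponentially large $k$ suffices.

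*Case (b).* The probability of being in a transient state decays geometrically. So for small $\delta>0$ there is a time $t=O(\log(1/\delta))$, in the periodic regime, such that $R_t\to R_{t+1}$ is a reset and $\Pr(y_t\notin R_t)\le\delta$.

Modify the process by drawing $y_{t+1}$ from the common row of this reset, whatever $y_t$ is. By coupling, the value of every policy changes by at most $2\delta r_{\max}/(1-\gamma)$. The modified process has polynomially many possible beliefs at time $t+1$. All are supported in $R_{t+1}$, so all regenerate, and Proposition 1 gives their exact values. For $\delta$ of suitable polynomial bit length, a depth-first traversal of the first $t+1$ steps now decides the problem in polynomial space.

### A periodic belief that retains perturbations

**Lemma 1.** *Consider a cycle of the support graph through $C_0$ that has no reset. Some repetition of it, with vertices $C_0,\dots,C_p=C_0$ and matrices $Q_1,\dots,Q_p$, admits two-element sets $P_i\subseteq C_i$ such that $P_p=P_0$ and*
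$$\det Q_i[P_{i-1},P_i]\ne0\qquad(1\le i\le p).$$

*Proof.* Call a nonnegative matrix *good* if it has no zero row and has rank at least 2. Let $S\to S'=SQ$ be an arc that is not a reset, and let $B$ be a good matrix with rows indexed by $S'$. We claim that $Q[S,S']DB$ is good for some positive diagonal matrix $D$.

Partition $S'$ into classes according to proportionality of the rows of $B$. Suppose that $\det Q[P,P']=0$ for all pairs $P\subseteq S$ and all pairs $P'$ that meet two classes.

If rows $i,j\in S$ of $Q$ differ, they are not proportional. So the ratio $Q(i,\cdot):Q(j,\cdot)$ takes at least two values on the union of their supports. Any two points with different ratios lie in the same class, and hence the whole union lies in one class. Now fix two different rows. Every row indexed by $S$ differs from one of them, so its support lies in that same class. Then $S'$ is a single class, contradicting $\operatorname{rank}B\ge2$.

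It follows that $\det Q[P,P']\det B[P',P'']\ne0$ for some pairs $P,P',P''$. By the Cauchy–Binet formula, this number is the coefficient of $\prod_{y\in P'}D(y)$ in the $(P,P'')$ minor of $Q[S,S']DB$. That minor is a nonzero polynomial, so it is nonzero at some positive $D$. No row of the product vanishes, which proves the claim.

Since the cycle has no reset, $|C_0|\ge2$. Start from the identity on $C_0$ and apply the claim backwards along $|Y|^2$ repetitions of the cycle. Expanding a nonzero minor of the resulting product by Cauchy–Binet gives a sequence of pairs whose consecutive minors are all nonzero. The same pair occurs at two visits to $C_0$. Keep the part between those visits. □

A *carrier* consists of the following data:

- a set $C$ contained in the last vertex of a walk of length $t_0\ge1$ from the support of $b_0$;
- matrices $Q_1,\dots,Q_p\in\mathcal Q$;
- diagonal matrices $D_1,\dots,D_p$ with entries in $[0,1]$, where $D_1$ vanishes outside $C$;
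- a positive probability vector $w$ on $C$, a nonzero complex column vector $f$ on $C$, and numbers $\mu\in(0,1]$ and $\lambda\in\mathbb C\setminus\{0\}$.

We require that $M=(D_1Q_1\cdots D_pQ_p)[C,C]$ satisfy
$$wM=\mu w,\qquad Mf=\mu\lambda f,\qquad wf=0.\tag{1}$$
As $w$ is positive, $\mu$ is the spectral radius of $M$, so $|\lambda|\le1$. We scale $f$ so that $\max|f|\le1$, and take $f$ real when $\lambda$ is real.

**Lemma 2.** *(i) If $(\mathcal Q,b_0)$ does not regenerate, there is a carrier with rational data.*

*(ii) In case (c) of Theorem 1, there are fixed $C$, $t_0$ and $p$ such that, given a rational $\kappa_0\in(0,1)$, a carrier with $\mu\ge(1-\kappa_0)^p$ can be computed in polynomial time. Its data are algebraic numbers of bounded degree.*

*Proof.* (i) Apply Lemma 1 to a reachable cycle without a reset. The matrix
$$N=Q_1[P_0,P_1]\cdots Q_p[P_{p-1},P_p]$$
is nonnegative and invertible, so $v=(1,1)N$ is positive. Put $C=P_0$ and $\mu=\min_yv(y)\le1$. Let $D_1(y)=\mu/v(y)$ on $C$, and let $D_i$ be the indicator of $P_{i-1}$ for $i\ge2$.

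Then $M=D_1[C,C]N$ and $vM=\mu v$. Normalize $v$ to obtain $w$. The line $\{f:wf=0\}$ is invariant under the invertible matrix $M$, which gives $f$ and $\lambda\ne0$.

(ii) Apply Lemma 1 to the cycle $(R_t)$, with $C=C_0=R_{t_0}$ for a large $t_0$. Repeat the resulting closed walk until $Q^p[C,C]$ is block diagonal, with one positive stochastic block for each cyclic class.

If there are at least two blocks, let $D_i$ be the indicator of $C_{i-1}$ and put $\mu=\lambda=1$. Take a positive stationary vector $w$, and a nonzero vector $f$ that is constant on blocks and satisfies $wf=0$.

If there is one block, let $D_i$ equal $1$ on $P_{i-1}$, $1-\kappa$ on $C_{i-1}\setminus P_{i-1}$, and $0$ elsewhere. For $0<\kappa<1$, the resulting matrix $M(\kappa)$ is substochastic and entrywise at least $(1-\kappa)^pQ^p[C,C]$. It thus has a positive left Perron vector $w$, with eigenvalue $\mu\in[(1-\kappa)^p,1]$.

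The sum $E(\kappa)$ of the principal $2\times2$ minors of $M(\kappa)$ is a fixed polynomial. At $\kappa=1$ the rows outside $P_0$ vanish, so $E(1)=\det N\ne0$, with $N$ defined as in (i). Trying boundedly many of the values $\kappa_0,\kappa_0/2,\kappa_0/4,\dots$ therefore finds a $\kappa$ with $E(\kappa)\ne0$.

Since $E(\kappa)$ is the second elementary symmetric function of the eigenvalues, at least two eigenvalues are nonzero, counted with multiplicity. The invariant hyperplane $\{f:wf=0\}$ carries all the eigenvalues except one copy of $\mu$. It therefore contains the required $f$. The matrix has fixed dimension, so these data have bounded degree and can be computed in polynomial time. □

### A register inside the belief

Fix a carrier. Let $\mathbb F=\mathbb R$ if $\lambda$ is real, and $\mathbb F=\mathbb C$ otherwise.

A *register process* is a finite MDP with two actions, transition probabilities $T(q,a,q')$, discount factor $\beta$ and an initial state $q_0$ that is never re-entered. It has a register that evolves by
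$$z_0=0,\qquad z_{t+1}=\lambda\bigl(z_t+s(q_t,a_t)\bigr).$$
Its rewards have the affine form $\rho(q,a)+\operatorname{Re}(c(q,a)z)$. Here $\rho$ is real, and $s,c$ take values in $\mathbb F$. Policies may depend on the whole history. We abbreviate $s(q_t,a_t)$ to $s_t$.

**Lemma 3.** *Let $\gamma,\theta\in(0,1)$ and $\delta>0$. Consider a register process with discount factor $\beta=\gamma^p\theta\mu$ and optimal value $W$. There is a $\mathcal Q$-MOMDP with real data, discount factor $\gamma$, two actions, one observation and rewards independent of $y$, such that*
$$|V^*(x_0,b_0)-\gamma^{t_0}\omega W|\le\delta.$$
*Here $\omega>0$ depends only on $b_0$, $C$ and the initial walk of the carrier.*

*Proof.* For a real function $g$ on $C$, put $G=\operatorname{diag}(g)$. The real-linear map $g\mapsto wGf$ is onto $\mathbb F$. This is clear if $\lambda$ is real. Otherwise it holds because $\operatorname{Re}f$ and $\operatorname{Im}f$ are linearly independent.

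Choose $g_{q,a}$ with $wG_{q,a}f=s(q,a)$. Let $K\ge1$ bound all the values of $|g_{q,a}|$, $|\rho|$ and $|c|$. Set
$$\eta=\min\left\{\frac{1-\theta}{2K},\ \frac{\delta(1-\gamma)^3}{4K^3}\right\}.$$

*Construction.* For the first $t_0$ steps, the observed state moves deterministically, the rewards are zero, and the matrices of the initial walk are applied. The law $\nu$ of the hidden state is then positive on $C$. Put $\omega=\min_{y\in C}\nu(y)$.

Each step of the register process is simulated by a block of $p$ steps, whose $i$th step applies $Q_i$. A block starts in observed state $q$, and only its first action $a$ has any effect. The observed state records $q$, $a$ and the position in the block. If the current hidden state is $y$, the process survives step $i$ with probability
$$\theta D_1(y)\bigl(1+\eta g_{q,a}(y)\bigr)\quad(i=1),\qquad\quad D_i(y)\quad(i\ge2).$$
Otherwise it stops, by entering an absorbing state with reward zero. On surviving the block, it moves to $q'$ with probability $T(q,a,q')$.

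For $y\in C$, the reward at the first step of the block is
$$\rho(q,a)+\operatorname{Re}\bigl(c(q,a)f(y)\bigr)/\eta.$$
All other rewards are zero. In the block at $q_0$, both this reward and the first survival probability are multiplied by $\omega w(y)/\nu(y)\le1$. This has the effect of replacing $\nu$ by $\omega w$.

*Analysis.* Deterministic policies of the two processes correspond through the histories $h=(q_0,a_0,\dots,q_t,a_t)$. For such a history, write $G_j=G_{q_j,a_j}$ and define
$$v_0=w,\qquad v_{j+1}=v_j(Id+\eta G_j)M/\mu.$$
If $h$ has probability $\Pr(h)$ in the register process, its contribution to the MOMDP value is
$$\gamma^{t_0}\omega\,\beta^t\Pr(h)\Bigl[\rho(q_t,a_t)\,v_t\mathbf 1+\operatorname{Re}\bigl(c(q_t,a_t)\tilde z_t\bigr)\Bigr],\qquad\tilde z_t=v_tf/\eta.\tag{2}$$

Use the norm $\|v\|=\max_y|v(y)|/w(y)$. Right multiplication by $M/\mu$ fixes $w$ and does not increase this norm. By induction,
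$$\|v_t-w\|\le(1+\eta K)^t-1\le t\eta K(1+\eta K)^t.$$
The same bound holds for $|v_t\mathbf 1-1|$. By (1), we have $\tilde z_0=0$ and
$$\tilde z_{t+1}=\lambda\bigl(\tilde z_t+s_t+(v_t-w)G_tf\bigr).$$
Hence $|\tilde z_t-z_t|\le t^2\eta K^2(1+\eta K)^t$.

The bracket in (2) thus differs from the reward of the register process by at most $2t^2\eta K^3(1+\eta K)^t$. Since $\beta(1+\eta K)\le\gamma$, the total error under any policy is at most
$$2\eta K^3\sum_{t\ge0}t^2\gamma^t\le\frac{4\eta K^3}{(1-\gamma)^3}\le\delta.$$

*Removing $y$ from the rewards.* At the first step of a block, the stopping probability is at least $(1-\theta)/2$ in every hidden state. Choose $R>2r_{\max}/(\gamma(1-\theta))$, and add two observed states that pay $R$ and $-R$ and then stop. Replace each reward $r$ by a transition to the state of the same sign, with probability $|r|/(\gamma R)$ taken out of the stopping probability. The value of every policy is unchanged. □

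The next lemma is an instance of potential-based reward shaping (Ng, Harada, and Russell 1999), with a quadratic potential.

**Lemma 4.** *Suppose that each state of a register process has a phase, which evolves as a Markov chain unaffected by the actions and by the rest of the state. Let $F$ be the set of states in a given phase, and let $\Lambda>0$. The cost $\Lambda\mathbf 1_F(q)|z|^2$ can be replaced by a cost affine in $z$ without changing the value of any policy.*

*Proof.* Since $\beta|\lambda|^2<1$, the linear system
$$\varphi(q)=\Lambda\mathbf 1_F(q)+\psi(q),\qquad\psi(q)=\beta|\lambda|^2\sum_{q'}T(q,a,q')\varphi(q')$$
has a solution that depends only on the phase and is valid for both actions. Conditionally on the history up to $a_t$, the expectation of $\beta\varphi(q_{t+1})|z_{t+1}|^2$ is $\psi(q_t)|z_t+s_t|^2$. As $z_0=0$, it follows that
$$\mathbb E\sum_t\beta^t\varphi(q_t)|z_t|^2=\mathbb E\sum_t\beta^t\psi(q_t)|z_t+s_t|^2.$$
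The sums converge because $|z_t|$ grows at most linearly. Subtracting $\mathbb E\sum_t\beta^t\psi(q_t)|z_t|^2$ gives
$$\mathbb E\sum_t\beta^t\Lambda\mathbf 1_F(q_t)|z_t|^2=\mathbb E\sum_t\beta^t\psi(q_t)\bigl(2\operatorname{Re}(\bar s_tz_t)+|s_t|^2\bigr).\qquad\square$$

### Running a verifier on the register

We use two published results on public-coin interactive proofs. In both, the maximal acceptance probability is at least $2/3$ on inputs in the language and at most $1/3$ on other inputs.

- Every language in PSPACE has such a proof with a polynomial-time verifier (Shamir 1992).
- Every language in P has such a proof with a verifier that uses polynomial time and logarithmic space (Goldwasser, Kalai, and Rothblum 2015).

By padding, the second result gives every language in EXPTIME a public-coin verifier that uses exponential time and polynomial space.

Given an input, we put the verifier in the following form in polynomial time. It has polynomially many control states and a tape of polynomial length $n$, initially all zero bits. In each *pass* it receives a bit from the prover, tosses a public coin, and scans the tape once, rewriting the bits and updating its control. One pass simulates one step of the original verifier.

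A binary clock on the tape ensures that acceptance can be declared only at the end of pass $H$. The number $H$ is polynomial for PSPACE and exponential for EXPTIME. A flag in the control prevents a second declaration, whatever bits are read. Let $\mathrm{acc}$ be the maximal acceptance probability.

Storing words in the digits of a probability goes back to Rabin (1963). Having a prover recite configurations that the verifier cannot store is a device from space-bounded interactive proofs (Condon and Lipton 1989). The next lemma uses both ideas.

**Lemma 5.** *For $0<|\lambda|\le1$ and $\beta,\zeta\in(0,1)$, there is a register process with polynomially many states and optimal value*
$$W=\sigma\cdot\mathrm{acc},\qquad\text{where }\ \sigma=\bigl(\beta^{n+1}(1-\zeta)\bigr)^H.$$

*Proof.* For a bit string $d$, put $[d]=\sum_{i=1}^n2^{i-1}d_i$. Choose an integer $L\ge2^{n+1}|\lambda|^{-n-1}$. The process runs in rounds, with $(J,J')=(1,L)$ in odd rounds and $(J,J')=(L,1)$ in even rounds. Its state records the phase, the parity of the round and the control of the verifier. The initial state is a separate copy of the first such state.

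*Rounds.* A round has phases $0,\dots,n$. In phase 0, the action is the prover's bit, the coin is tossed, and $s=0$. A reward of 1 is paid in this phase if the preceding round declared acceptance.

In phase $i\ge1$, the action $d_i$ is a claim about the content of cell $i$. The control treats $d_i$ as the bit read and determines the bit $d'_i$ to be written. The increment is
$$s=\lambda^{i-n-1}\,2^{i-1}\bigl(J'd'_i-\lambda^{n+1}Jd_i\bigr).$$
A round that starts with register value $z$ therefore ends with
$$z'=\lambda^{n+1}\bigl(z-J[d]\bigr)+J'[d'].\tag{3}$$

*Audits.* After each round, an audit begins with probability $\zeta$. Otherwise the next round begins. An audit has $n$ steps. At its $i$th step, the action is a bit $d''_i$ and the increment is $-\lambda^{i-1}2^{i-1}J'd''_i$. The register then holds
$$z''=\lambda^n\bigl(z'-J'[d'']\bigr).\tag{4}$$
A final state charges $\Lambda|z''|^2$, where
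$$\Lambda=\bigl(\zeta\,\beta^{2n+1}|\lambda|^{4n+2}\bigr)^{-1},$$
and the process is then absorbed with no further reward. The phases evolve autonomously, so Lemma 4 replaces this charge by affine rewards. We may thus analyze the process with the quadratic charge.

*Truthful policies.* Call a round *truthful* if $d$ equals the string $d^\circ$ written in the preceding round, where $d^\circ=0^n$ in the first round. By (3), a round preceded only by truthful rounds starts with $z=J[d^\circ]$.

A policy that is always truthful and answers $d''=d'$ in the audit pays no charge. If it follows an optimal prover, it receives the reward at time $H(n+1)$ with probability $(1-\zeta)^H\mathrm{acc}$. Hence $W\ge\sigma\cdot\mathrm{acc}$.

*Arbitrary policies.* Fix a deterministic policy. Let $\tau$ be the starting time of its first untruthful round, with $\beta^\tau=0$ if there is none. If that round is audited, (3) and (4) give
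$$z''=\lambda^n\bigl(\lambda^{n+1}J\Delta+J'\Delta'\bigr),$$
where $\Delta=[d^\circ]-[d]$ and $\Delta'=[d']-[d'']$ are integers with $1\le|\Delta|<2^n$ and $|\Delta'|<2^n$. The modulus of the expression in parentheses is at least:

- $|\lambda|^{n+1}$, if $\Delta'=0$;
- $L-2^n\ge1$, if $\Delta'\ne0$ and $(J,J')=(1,L)$;
- $|\lambda|^{n+1}L-2^n\ge1$, if $(J,J')=(L,1)$.

Thus $|z''|\ge|\lambda|^{2n+1}$ whatever the policy answers. The audit coin is tossed after the claims, and the charge falls at time $\tau+2n+1$. By the choice of $\Lambda$, the expected discounted charge is at least $\mathbb E\beta^\tau$.

The reward of 1 is paid at most once. Payments after time $\tau$ contribute at most $\mathbb E\beta^\tau$, which the charge cancels. A payment at or before time $\tau$ follows $H$ truthful, unaudited rounds. On such histories the phase-0 actions depend only on the verifier's earlier coins, so they are those of some prover. These payments contribute at most $\sigma\cdot\mathrm{acc}$. □

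### Completing the reductions

For PSPACE-hardness, take the fixed carrier of Lemma 2(i), any fixed $\gamma$, and $\theta=\zeta=1/2$. Then $\beta=\gamma^p\theta\mu$ is a rational constant. Since $H$ is polynomial, $\sigma$ is a positive rational of polynomial length.

For EXPTIME-hardness, apply Lemma 2(ii) with
$$\kappa_0=\frac1{100H(n+2)(2p+1)},$$
and put $\gamma=\theta=1-\kappa_0$ and $\zeta=\kappa_0$. Then $\beta\ge(1-\kappa_0)^{2p+1}$, and Bernoulli's inequality gives $0.99\le\sigma\le1$.

In either case, put $U=\gamma^{t_0}\omega\sigma$. We can compute in polynomial time a rational $\hat U$ with $|\hat U-U|\le U/20$. Lemmas 5 and 3, with $\delta=\hat U/50$, give a MOMDP with polynomially many states whose value is within $U/40$ of $U\cdot\mathrm{acc}$.

*Bit lengths.* The carrier data and their complex conjugates generate a number field of bounded degree. The construction uses powers with polynomial exponents, one linear system of size $O(n)$, and boundedly many further operations per entry. Taking $L$, $K$ and $R$ to be integers of polynomial length, all entries are algebraic of bounded degree with descriptions of polynomial length. They can therefore be approximated to polynomially many bits in polynomial time.

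Round the rewards within $\delta'$, and each row of $T_x$ within total variation $\delta'$, keeping the matrices of $\mathcal Q$ unchanged. By coupling, the value of every policy moves by at most
$$\frac{\delta'}{1-\gamma}+\frac{2\delta' r_{\max}}{(1-\gamma)^2}.$$
This is below $U/40$ for some $\delta'$ of polynomial length. We obtain a rational $\mathcal Q$-MOMDP whose value is within $U/20$ of $U\cdot\mathrm{acc}$.

*The gap.* So far the action at $x_0$ has no effect. Let one action stop with reward zero, and let the other continue at a cost of $\hat U/2$. Continuing is worth more than $0.09\,U$ if $\mathrm{acc}\ge2/3$, and less than $-0.09\,U$ if $\mathrm{acc}\le1/3$.

Finally, multiply all rewards by $20/\hat U$. The optimal value is at least 1 for inputs in the language and exactly 0 otherwise, and the optimal first action differs between the two cases. This proves the lower bounds of Theorem 2 and Theorem 1(c). In case (b) of Theorem 1, $(\{Q\},b_0)$ does not regenerate, so its lower bound follows from Theorem 2. □
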